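\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand\RR{\mathbb R}
\newcommand\EE{\mathbb E}
\newcommand\AS{\mathcal A}
\newcommand\cG{\mathcal G}
\newcommand\cS{\mathcal S}
\newcommand\dist{\operatorname{dist}}
\newcommand\si{\operatorname{si}}

\title{Antisymmetrizing deep neural networks:\\ determinants capture only one layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Summing a neural network over the $n!$ permutations of its inputs, with signs, gives a universal Ansatz for $n$ fermions. Abrahamsen and Lin showed that with one hidden ReLU layer the cancellations in this sum are mild, and that polynomially many Slater determinants approximate it. They asked what happens for deeper networks. We show that the first property survives and the second does not. For a wide, randomly initialized ReLU network with $L$ hidden layers we find the exact asymptotics of the mean squared norm after antisymmetrization. It is inverse polynomial in $n$ and proportional to $L$. Sums of determinants capture exactly the fraction $1/L$ of it: polynomially many come arbitrarily close to this fraction, and $(n!)^{1/7}$ determinants with arbitrary orbitals and coefficients do no better. Bounded few-body Jastrow factors do not help. For worst-case weights we prove that approximate antisymmetrization is \#P-hard with two hidden layers, even for networks that have no sign problem.
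\end{abstract}

\noindent\textbf{Keywords:} Fermions, Sign problem, Neural quantum states, Depth separation.

\section{Introduction}

The wave function of $n$ identical fermions changes sign when two particles are exchanged. Most neural network Ansatzes enforce this with determinants \cite{PSMF}. A more direct method is to take a generic network and sum it over all permutations of the particles, with signs. This Ansatz is universal, and it is very accurate for small molecules \cite{LGL}. It has two apparent defects: the sum has $n!$ terms, and the terms may cancel almost exactly. The latter is a form of the fermionic sign problem.

Abrahamsen and Lin \cite{AL} removed both defects for two-layer networks with a rough activation function such as ReLU. At the standard initializations the cancellations cost only a polynomial factor, and the sum can be replaced by polynomially many Slater determinants. Their experiments suggest that roughness continues to protect deeper networks from cancellations. They left open how the two results extend to more layers. An extension of both would make every feed-forward network usable as a fermionic wave function.

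In this paper we study this question for ReLU networks of any fixed depth. We find that each hidden layer contributes the same amount to the mean squared norm of the antisymmetrized network, so depth does not worsen the sign problem. Polynomially many determinants recover the contribution of the first layer. The remaining part is almost orthogonal to every sum of at most $(n!)^{1/7}$ determinants. Thus the factorial cost returns with the second hidden layer, and it does so for random weights. For worst-case weights we exclude all polynomial-time algorithms, unless counting problems are easy.

\subsection{Related work}

For one hidden ReLU layer and particles in $\RR^d$, the squared norm was placed between $n^{-3-6/d}$ and $n^{-3/2}$, up to logarithms, in \cite{AL}. The approximation by determinants was extended to antisymmetric Barron functions in \cite{AL2}. Both papers expand the activation function in plane waves, which requires a single hidden layer. Zweig and Bruna \cite{ZB} constructed a particular Slater--Jastrow function that needs $e^{n^2}$ determinants. We borrow their device of viewing the wave function as a matrix. Our target is not constructed to be hard, and our bound on its approximation error is attained. A determinant times an unrestricted symmetric factor is dense \cite{CR}, so a lower bound for Jastrow factors must restrict them in some way.

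The ReLU kernel is due to Cho and Saul \cite{CS}, and its relation to Hermite expansions is developed in \cite{DFS}. Bietti and Bach \cite{BB} showed, at infinite width and in fixed dimension, that the spectrum of the deep kernel is governed by a singular term that grows linearly with depth. The same term gives our factor $L$. We also use the box norms of Babai, Nisan and Szegedy \cite{BNS} and Gowers \cite{Gow}, and Mendelson's small-ball method \cite{Men}. The hardness proof starts from results of Brightwell and Winkler \cite{BW} and Stachowiak \cite{Sta} on linear extensions of posets; see also \cite{Sou}.

\section{Problem setting}

Fix $d\ge1$ and let $N=nd$. A configuration is $x=(x_1,\dots,x_n)\in\RR^N$, and $\pi x=(x_{\pi(1)},\dots,x_{\pi(n)})$. Following \cite{AL}, put
\[
\AS f(x)=\frac1{\sqrt{n!}}\sum_{\pi\in S_n}(-1)^\pi f(\pi x)
\]
and use the Gaussian envelope. That is, $\EE_x$ is the expectation over $x\sim\mathcal N(0,I_N)$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\dist$ refer to the corresponding $L^2$ space. A \emph{Slater determinant} is a function $\AS(\varphi_1\otimes\dots\otimes\varphi_n)$ with square-integrable complex orbitals $\varphi_i$. Let $\cS_R$ be the set of linear combinations of at most $R$ Slater determinants.

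Let $\tau(z)=\max\{z,0\}$. The random network with $L$ hidden layers of widths $m_1,\dots,m_L$ is
\begin{equation}\label{net}
h_0(x)=x,\qquad h_\ell(x)=\sqrt{2/m_\ell}\;\tau\big(W_\ell h_{\ell-1}(x)\big),\qquad f(x)=N^{-1/2}\,a\cdot h_L(x),
\end{equation}
where all entries of $W_1,\dots,W_L,a$ are independent standard Gaussians. By homogeneity, the He and Xavier initializations give $\sqrt2f$ and $2^{-L/2}f$. The two-layer networks of \cite{AL} have $L=1$. We write $\EE$ for the expectation over the weights.

Limits are taken as $n\to\infty$ with $d$ and $L$ fixed. Constants $c,C>0$ may depend on fixed parameters, but not on $n$ or the widths. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. We write $\hat v=v/|v|$.

\section{Main results}

The first result gives the size of the sign problem at every depth. Let
\[
V_n=\frac{2^{7/2+3/d}\,\Gamma(1+3/d)}{3(\pi d)^{3/2}}\;n^{-3/2-6/d}.
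\]

\begin{theorem}[Every layer contributes equally]\label{thm:norm}
If $L\ge1$ and all widths are at least $n$, then $\EE\|\AS f\|^2=(L+o(1))V_n$.
\end{theorem}

Our main result determines how much of this norm is accessible to determinants. The approximant may depend on the weights in any way. To include Jastrow factors, fix $q\ge2$ and let $\mathcal J_q$ be the set of finite sums $\sum_jc_jJ_j\Phi_j$ of the following kind. Each $\Phi_j$ is a Slater determinant with orthonormal orbitals. Each $J_j$ is a product of functions of fewer than $q$ particles, and $|J_j|\le1$. The coefficients satisfy $\sum_j|c_j|\le(n!)^{\epsilon_q}$, where $\epsilon_q=1/(16q2^q)$. The usual pair factor has $q=3$.

\begin{theorem}[Determinants capture the fraction $1/L$]\label{thm:main}
Let $L\ge2$, let all widths be at least $n$, and let $m_1\ge n^{1+2/d}$.
\begin{enumerate}[label=(\alph*)]
\item If $\mathcal C=\cS_R$ with $R\le(n!)^{1/7}$, or if $\mathcal C=\mathcal J_q$, then
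\[
\EE\dist(\AS f,\mathcal C)^2\ge\Big(1-\frac1L-o(1)\Big)\EE\|\AS f\|^2.
\]
\item If $m_1\le n^{O(1)}$, then for every $\epsilon>0$ there is $C$ such that, for large $n$,
\[
\EE\dist(\AS f,\cS_{n^C})^2\le\Big(1-\frac1L+\epsilon\Big)\EE\|\AS f\|^2.
\]
\end{enumerate}
\end{theorem}

For polynomial $m_1$ the relative mean squared error therefore tends to $1-1/L$ throughout the range $n^{\omega(1)}\le R\le(n!)^{1/7}$. The guarantee for $L=1$ in \cite{AL} gives any inverse polynomial accuracy with probability $1-o(1)$. For wide networks with $L\ge2$ it also fails in that sense, as we show in Appendix~\ref{app:typical}.

\begin{proposition}[Typical weights]\label{prop:typical}
For $L\ge2$ there is $C$ with the following property. If $n^C\le m_\ell\le n^{O(1)}$ for all $\ell$ and $R\le(n!)^{1/7}$, then $\dist(\AS f,\cS_R)\ge n^{-O(1)}$ with probability $1-o(1)$.
\end{proposition}

These bounds are unconditional, but they concern particular Ansatzes. The last result concerns all algorithms. Call a ReLU network $f:\RR^N\to\RR$ with two hidden layers \emph{tame} if it has at most $n^4$ neurons, its weights and biases are integers of size at most $n^4$, and
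\[
\sup|f|\le n^2,\qquad 1/5\le\|\AS f\|\le2n.
\]
A tame network has no sign problem in the sense of \cite{AL}. An algorithm receives the network and may read polynomially many binary digits of $x$.

\begin{theorem}[Hardness without a sign problem]\label{thm:hard}
Fix $0<\delta<1$. Suppose that a randomized polynomial-time algorithm $(f,x)\mapsto S_f(x)$ satisfies $\|S_f-\AS f\|^2\le(1-\delta)\|\AS f\|^2$, on average over its coins, for every tame $f$. Then $\mathsf P^{\#\mathsf P}=\mathsf{BPP}$.
\end{theorem}

The zero function has error $\|\AS f\|^2$, so no constant-factor improvement on the trivial answer is feasible.

\section{Reduction to the covariance kernel}

We recall the standard facts on Hermite expansions. A function $H$ that is square integrable for the standard Gaussian measure is an orthogonal sum $\sum_kH_k$, where $H_k$ is a polynomial of degree $k$ with the parity of $k$. If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then
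\begin{equation}\label{hermite}
\EE H_k(Z)H_l(Z')=\delta_{kl}\|H_k\|_2^2\,\rho^k,\qquad
\EE[H(Z')\mid Z]=T_\rho H(Z):=\sum_k\rho^kH_k(Z).
\end{equation}
The operator $T_\rho$ is a contraction on every $L^p$.

An \emph{isotropic field} is a random function $u(x)=N^{-1/2}|x|H(W_1\hat x)$, where $H$ is real, independent of $W_1$, and $\EE\|H\|_2^2=O(1)$. The network \eqref{net} is an example. By \eqref{hermite}, $\EE u(x)u(x')=N^{-1}|x||x'|\kappa(\hat x\cdot\hat x')$, where the \emph{kernel} $\kappa(\rho)=\sum_kb_k\rho^k$ has coefficients $b_k=\EE\|H_k\|_2^2\ge0$. Consequently
\begin{equation}\label{pointwise}
\EE|\AS u(x)|^2=\frac{|x|^2}N\sum_kb_k\lambda_k(x),\qquad
\lambda_k(x):=\sum_{\sigma\in S_n}(-1)^\sigma(\hat x\cdot\sigma\hat x)^k.
\end{equation}
Since $|x|$ and $\hat x$ are independent, $\EE\|\AS u\|^2=\sum_kb_k\lambda_k$ with $\lambda_k=\EE_x\lambda_k(x)$. The next lemma, proved in Section~\ref{sec:overlap}, shows that antisymmetrization acts as a high-pass filter with threshold
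\[
K=\frac N4\Big(\frac{n^2}2\Big)^{2/d}=\Theta(n^{1+4/d}).
\]

\begin{lemma}\label{lem:filter}
We have $0\le\lambda_k(x)\le3\sqrt k$. Let $K_1=K/\log^4n$. Uniformly for $k\le K_1$, $\lambda_k$ is negligible. Uniformly for $k\ge K_1$,
\[
\lambda_k=\exp\big(-(K/k)^{d/2}\big)+O(n^{-c}).
\]
\end{lemma}

So only the behavior of the kernel at angles of order $K^{-1/2}$ matters.

\begin{definition}
An isotropic field has \emph{roughness} $\beta=\beta_n=O(1)$ if there is $\alpha=\alpha_n=O(1)$ such that, along every sequence of angles $\phi=\Theta(K^{-1/2})$,
\[
\kappa(\cos\phi)=\kappa(1)-\alpha(1-\cos\phi)+(\beta+o(1))\frac{\phi^3}{3\pi}.
\]
\end{definition}

\begin{lemma}\label{lem:transfer}
If $u$ has roughness $\beta$, then $\EE\|\AS u\|^2=(\beta+o(1))V_n$.
\end{lemma}

\begin{proof}
By passing to subsequences we may take $\beta$ constant. Let $\nu_n=K^{3/2}\sum_{k\ge1}b_k\delta_{k/K}$ and $A=2^{3/2}\beta/(3\pi)$. For fixed $t>0$,
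\begin{equation}\label{laplace}
\int(1-e^{-ty})^2d\nu_n(y)=K^{3/2}\big[\kappa(1)-2\kappa(e^{-t/K})+\kappa(e^{-2t/K})\big]\longrightarrow(2^{3/2}-2)At^{3/2}.
\end{equation}
The case $t=1$ shows that the measures $\min\{1,y\}^2d\nu_n$ have bounded mass. The cases $t=1/M$ and $t=M$ show that in the limit they give mass $O(M^{-3/2})$ to $(M,\infty)$ and $O(M^{-1/2})$ to $(0,1/M)$. So they are tight on $(0,\infty)$.

Let $\min\{1,y\}^2d\nu$ be a limit point. The telescoping identity $e^{-z}-1+z=\sum_{j\ge1}2^{j-1}(1-e^{-z/2^j})^2$ and \eqref{laplace} give $\int(e^{-ty}-1+ty)\,d\nu=At^{3/2}$. Differentiating twice and inverting the Laplace transform, we get $d\nu=\frac{3A}{4\sqrt\pi}y^{-5/2}dy$. Since $\nu_n[K_1/K,\infty)=O(\log^8n)$, Lemma~\ref{lem:filter} yields
\[
K^{3/2}\sum_kb_k\lambda_k=\int e^{-y^{-d/2}}d\nu_n+o(1)\longrightarrow\frac A{2\sqrt\pi}\,\Gamma(1+3/d)=\beta K^{3/2}V_n.\qedhere
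\]
\end{proof}

\section{Overlap determinants and the proof of Lemma \ref{lem:filter}}\label{sec:overlap}

Let $\delta_{ij}=|x_i-x_j|^2/(2|x|^2)$ and $\Delta(z)=\det(e^{-z\delta_{ij}})_{ij}$. This is the overlap determinant of \cite{AL}, with positions in the place of weights. It generates the $\lambda_k(x)$:
\begin{equation}\label{gen}
e^z\Delta(z)=\sum_\sigma(-1)^\sigma e^{z\,\hat x\cdot\sigma\hat x}=\sum_k\lambda_k(x)\frac{z^k}{k!}.
\end{equation}
For $z\ge0$ the matrix is a Gram matrix of unit vectors. Hence all its minors have modulus at most $1$, and $\Delta$ is nondecreasing by Oppenheim's inequality for Schur products. Also $\lambda_k(x)\ge0$, because it is the squared norm of $(n!)^{-1/2}\sum_\pi(-1)^\pi(\pi\hat x)^{\otimes k}$, and $\lambda_0(x)=0$. Taking $z=k$ in \eqref{gen} gives
\begin{equation}\label{crude}
0\le\lambda_k(x)\le k!\,(e/k)^k\Delta(k)\le3\sqrt k\,\Delta(k)\qquad(k\ge1).
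\end{equation}

\emph{Step 1: a birthday problem.} The integral operator with kernel $e^{-s|v-w|^2/2}$ on $L^2(\mathcal N(0,I_d))$ has eigenvalues $p_j\ge0$ with $\sum p_j=1$ and $\sum p_j^2=(1+4s)^{-d/2}$. The Schur test gives $p_j\le s^{-d/2}$. By Fredholm's formula,
\[
\Pi_n(s):=\EE_x\det(e^{-s|x_i-x_j|^2/2})_{ij}=n!\sum_{j_1<\dots<j_n}p_{j_1}\cdots p_{j_n}.
\]
This is the probability that $n$ independent samples from $(p_j)$ are distinct. The Chen--Stein bound \cite[Theorem 1]{AGG}, applied to the number of equal pairs, gives
\[
\Big|\Pi_n(s)-\exp\Big(-\binom n2(1+4s)^{-d/2}\Big)\Big|\le Cn^3\max_jp_j^2\le Cn^3s^{-d}.
\]
The right side is $n^{-1+o(1)}$ or less for $s\ge K_1/(2N)$. Outside an event of negligible probability, $|x|^2/N$ is within $n^{-1/3}$ of $1$. By monotonicity it follows that
\begin{equation}\label{meanDelta}
\EE_x\Delta(k)=\exp\big(-(K/k)^{d/2}\big)+O(n^{-c})\qquad(k\ge K_1).
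\end{equation}
Splitting the samples into a fixed number $j$ of groups gives $\Pi_n(s)\le\Pi_{\lfloor n/j\rfloor}(s)^j\le n^{-j+o(1)}$ at $s=2K_1/N$. So $\EE_x\Delta(K_1)$ is negligible, and \eqref{crude} settles the range $k\le K_1$. From now on $k\ge K_1$, and we compare $\lambda_k(x)$ with $\Delta(k)$.

\emph{Step 2: antipodal configurations.} Let $\epsilon=2n\log k/k=o(1)$. Let $\mathcal B$ be the event that $\hat x\cdot\sigma\hat x<-1+\epsilon$ for some $\sigma$. If $\mathcal B$ holds and $|x|^2\le2N$, then at least half of the indices $i$ satisfy $|x_i+x_{\sigma(i)}|^2\le8d\epsilon$. Hence at least $n/4$ indices $i$ satisfy $|x_i+x_j|^2\le8d\epsilon$ for some $j\le i$. Given $x_1,\dots,x_{i-1}$, the latter event has probability at most $Cn\epsilon^{d/2}\le k^{-c}$. As $\mathcal B$ is independent of $|x|$, we get $P(\mathcal B)\le2^{n+1}k^{-cn/4}\le1/k$.

\emph{Step 3: extracting the coefficient.} With $z=ke^{i\theta}$, Cauchy's formula gives
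\[
\lambda_k(x)-\Delta(k)=\frac{k!}{2\pi k^k}\int_{-\pi}^\pi e^{z-ik\theta}\big(\Delta(z)-\Delta(k)\big)\,d\theta.
\]
Off $\mathcal B$, the range $|\theta|>\pi/3$ contributes at most $C\sqrt k\,n!\,e^{-k\epsilon}\le1/k$, by the middle expression in \eqref{gen}. For $|\theta|\le\pi/3$ we have $|e^z|\le e^{k-k\theta^2/3}$ and $|e^{-z\delta}-e^{-k\delta}|\le2|\theta|e^{-k\delta/4}$ for $\delta\ge0$. Let $\Sigma=\sum_{i\ne j}e^{-k\delta_{ij}/4}$. Expand the determinant in the perturbation of its entries. Since the unperturbed minors are bounded by $1$,
\[
|\Delta(z)-\Delta(k)|\le e^{2|\theta|\Sigma}-1.
\]
If $\Sigma\le\sqrt k$, this range therefore contributes at most $C\Sigma/\sqrt k$. If $\Sigma>\sqrt k$ or $\mathcal B$ holds, we use $|\lambda_k(x)-\Delta(k)|\le3\sqrt k$. Altogether
\[
\EE_x|\lambda_k(x)-\Delta(k)|\le C(1+\EE_x\Sigma^2)/\sqrt k.
\]
The variable $\Sigma$ is independent of $|x|$, and it is at most $\sum_{i\ne j}e^{-k|x_i-x_j|^2/(16N)}$ when $|x|^2\le2N$. Expanding the square gives $\EE_x\Sigma^2\le C(\mu+\mu^2)$, where $\mu=(K/k)^{d/2}\le\log^{2d}n$. Together with \eqref{meanDelta}, this proves the lemma.\qed

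\section{Proof of Theorem \ref{thm:norm}}

Let $y,y'$ be unit vectors at angle $\phi$. Write $h_\ell=h_\ell(y)$, $h'_\ell=h_\ell(y')$ and $w_\ell=|h_\ell||h'_\ell|$. Let $\phi_\ell$ be the angle between $h_\ell$ and $h'_\ell$, with $\phi_\ell=0$ if either vanishes. The formula of Cho and Saul \cite{CS} reads
\begin{equation}\label{chosaul}
\EE\,h_1\cdot h_1'=\cos\phi+J(\phi),\qquad J(\phi)=\frac{\sin\phi-\phi\cos\phi}\pi=\frac{\phi^3}{3\pi}+O(\phi^5).
\end{equation}
Here $J\ge0$. Applying \eqref{chosaul} one layer at a time shows that the kernel of $f$ is
\begin{equation}\label{kernel}
\kappa(\cos\phi)=\EE\,h_L\cdot h'_L=\cos\phi+\sum_{\ell=0}^{L-1}\EE\,w_\ell J(\phi_\ell).
\end{equation}

\begin{lemma}\label{lem:prop}
Let all widths be at least $n$, and fix $p\ge2$.
\begin{enumerate}[label=(\roman*)]
\item $\EE|h_\ell|^p\le C$, \ $\EE\phi_\ell^p\le C\phi^p+Ce^{-cn}$, \ and \ $\EE w_\ell\phi_\ell^p\le C\phi^p+Ce^{-cn}\phi^2$.
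\item $\EE\big||h_1|-1\big|^p\le Cm_1^{-p/2}$ \ and \ $\EE\big||h_1|-|h_1'|\big|^p\le C\phi^pm_1^{-p/2}$.
\item If $0<\phi\to0$ as $n\to\infty$, then $w_\ell\to1$ and $\phi_\ell/\phi\to1$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\tau$ is $1$-Lipschitz, induction on $\ell$ gives $\EE|h_\ell|^p\le C$ and $\EE|h_\ell-h'_\ell|^p\le C\phi^p$. Bernstein's inequality gives $P(|h_\ell|<1/2)\le Ce^{-cn}$. Now (i) follows from the elementary bounds $|h_\ell|\phi_\ell\le\pi|h_\ell-h'_\ell|$ and $w_\ell\phi_\ell^2\le\frac{\pi^2}4|h_\ell-h'_\ell|^2$, the second being used when $|h_\ell|<1/2$.

The quantities $|h_1|^2-1$ and $|h_1|^2-|h'_1|^2$ are averages of $m_1$ independent centered variables, with $L^p$ norms $O(1)$ and $O(\phi)$ respectively. The Marcinkiewicz--Zygmund inequality gives (ii). On the event $|h_1|<1/2$, of probability at most $Ce^{-cm_1}$, we bound $||h_1|-|h_1'||$ by $|h_1-h_1'|$.

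By \eqref{chosaul}, $|h_1-h'_1|^2$ has mean $(1+o(1))\phi^2$, and its variance is $O(\phi^4/m_1)$. It equals $(|h_1|-|h'_1|)^2+2w_1(1-\cos\phi_1)$, so (ii) gives (iii) for $\ell=1$. The general case follows by homogeneity and induction.
\end{proof}

For $\phi=\Theta(K^{-1/2})$, the variable $w_\ell J(\phi_\ell)/\phi^3$ is bounded in $L^2$ by (i) and tends to $1/(3\pi)$ in probability by (iii). By \eqref{kernel}, $f$ has roughness $L$. Lemma~\ref{lem:transfer} proves Theorem~\ref{thm:norm}.\qed

\medskip
We record one more consequence of \eqref{kernel} and (i). For all $\rho\in[0,1]$,
\begin{equation}\label{kbound}
0\le\kappa(\rho)-\rho\le C(1-\rho)^{3/2}+Ce^{-cn}(1-\rho),
\quad\text{and hence}\quad 1-Ce^{-cn}\le\sum_kkb_k\le1.
\end{equation}

\section{Proof of Theorem \ref{thm:main}}

We expand the network in Hermite polynomials of its \emph{second} weight matrix. The low degrees carry one unit $V_n$ of the squared norm, and they can be approximated by determinants. The other $L-1$ units lie in very high degrees. We show that this part behaves like noise as a function of $x$.

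\subsection{Low and high degrees}

Write $h=h_1$ and $f(x)=N^{-1/2}F(W_2h(x))$, where the positively homogeneous function $F:\RR^{m_2}\to\RR$ depends only on $W_3,\dots,W_L,a$. For a function $G$ on $\RR^{m_2}$ let
\[
f_G(x)=N^{-1/2}|h(x)|\,G\big(W_2\hat h(x)\big),
\]
with value $0$ where $h(x)=0$. Then $f=f_F$. Put $f_k=f_{F_k}$, $B_k=\EE\|F_k\|_2^2$ and $e_k=\EE\|\AS f_k\|^2$. By \eqref{hermite}, applied to $W_2$, the $f_k$ are mutually uncorrelated isotropic fields with kernels $B_k\,\EE[w_1\cos^k\phi_1]$. In particular $\sum_ke_k=(L+o(1))V_n$.

\begin{lemma}\label{lem:gap}
If $2\le D=o(K)$, then $\sum_{k\le D}e_k=\big(1-O(D^{-1/2})+o(1)\big)V_n$.
\end{lemma}

\begin{proof}
The series $\sum_kB_k\rho^k$ is the kernel of the network formed by layers $2,\dots,L$, so \eqref{kbound} applies to it. With $v=1/D$ we obtain $\sum_kB_k((1-v)^k-1+kv)\le Cv^{3/2}$. For $k\ge2$ the bracket is at least $c\min\{k^2v^2,kv\}$. Therefore
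\begin{equation}\label{Bk}
\sum_{k\le D}k^2B_k\le C\sqrt D,\qquad\sum_{k\le D}kB_k=1-O(D^{-1/2}).
\end{equation}
Let $\phi=\Theta(K^{-1/2})$. By Lemma~\ref{lem:prop}(ii), $1-\EE w_1=\frac12\EE(|h_1|-|h'_1|)^2=O(\phi^2/m_1)$. This is $o(\phi^3)$, since $m_1/\sqrt K\to\infty$. Next, $\cos^k\phi_1=1-k+k\cos\phi_1+O(k^2\phi_1^4)$. So \eqref{chosaul} and Lemma~\ref{lem:prop}(i) give, uniformly in $k$,
\[
\EE[w_1\cos^k\phi_1]=1-k(1-\cos\phi)+kJ(\phi)+(k+1)\,o(\phi^3)+O(k^2\phi^4).
\]
Multiply by $B_k$ and sum over $k\le D$. By \eqref{Bk} the error terms add up to $o(\phi^3)$. Thus $\sum_{k\le D}f_k$ has roughness $\sum_{k\le D}kB_k$, and Lemma~\ref{lem:transfer} applies.
\end{proof}

\subsection{The lower bound}

In this subsection we fix
\[
r=n^{-1.3/d},\qquad D=n^{1+3.95/d},\qquad s=\lceil n\sqrt{\log n}\,\rceil.
\]
For nonzero vectors write $y\sim y'$ if $\sin\angle(y,y')<r$. Let $\cG$ be the set of \emph{generic} configurations: those for which $N/2\le|x|^2\le2N$ and no ball of radius $n^{-1/d}$ in $\RR^d$ contains more than $\log^2n$ particles. It is permutation invariant. The next two lemmas are proved in Appendices~\ref{app:generic} and~\ref{app:indep}.

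\begin{lemma}\label{lem:generic}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The complement of $\cG$ has negligible probability.
\item For $x\in\cG$ and $y\ne0$, at most $(n!)^{o(1)}$ permutations satisfy $\pi x\sim y$.
\item Fix $q\ge1$. Let $x,x'$ be standard Gaussian configurations such that a given set of $\lfloor n/q\rfloor$ particles of $x'$ is independent of $x$. The probability that $x,x'\in\cG$ and $\pi x\sim x'$ for some $\pi$ is at most $(n!)^{-0.3/q+o(1)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:indep}
Fix $p\ge2$. Let $0<\varrho\le1$, and let $y_1,\dots,y_p$ be nonzero vectors with $\sin\angle(y_1,y_j)\ge\varrho$ for $j\ge2$. Let $h(y)=\sqrt{2/m}\,\tau(Wy)$, where $W$ is standard Gaussian with $m$ rows. With probability at least $1-(Cm)^pe^{-cm\varrho}$, we have $h(y_1)\ne0$, and $\hat h(y_1)$ has distance at least $c\varrho^{3/2}$ from the span of $h(y_2),\dots,h(y_p)$.
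\end{lemma}

Lemma~\ref{lem:indep} is where depth enters. A plane wave correlates perfectly across the four corners of a parallelogram. After one ReLU layer the four corners are linearly independent, so the next layer sees no such relation.

Define the high-pass
\[
G=(1-T_{e^{-1/D}})^sF,\qquad g=f_G=\sum_k\gamma_kf_k,\qquad\gamma_k=(1-e^{-k/D})^s\in[0,1].
\]
Our test function is $\psi=1_\cG\,\AS g$. We have $\gamma_k\to1$ uniformly for $k>D\log^2n$, and $D\log^2n=o(K)$. So $\sum_k(2\gamma_k-\gamma_k^2)e_k\ge(L-1-o(1))V_n$ by Lemma~\ref{lem:gap}. By \eqref{pointwise}, Lemma~\ref{lem:filter} and \eqref{kbound}, we have $\EE|\AS g(x)|^2\le\EE|\AS f(x)|^2\le3|x|^2/N$. The restriction to $\cG$ therefore has a negligible effect, and
\begin{equation}\label{test}
\EE\big[2\langle\AS f,\psi\rangle-\|\psi\|^2\big]\ge(L-1-o(1))V_n.
\end{equation}

\begin{lemma}\label{lem:isolated}
Fix $p\ge2$ and let $y_1,\dots,y_p\in\cG$. Then $|\EE\prod_jg(y_j)|\le(n!)^{o(1)}$. If $y_1\not\sim y_j$ for all $j\ge2$, then $|\EE\prod_jg(y_j)|\le(n!)^{-\omega(1)}$. Both bounds are uniform in the $y_j$.
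\end{lemma}

\begin{proof}
For fixed $p'$ we have $\|G\|_{p'}\le2^s\|F\|_{p'}$, and $\EE\|F\|_{p'}^{p'}\le C$ by Lemma~\ref{lem:prop}(i). Since $2^s=(n!)^{o(1)}$, every fixed moment of $g(y_j)$ is at most $(n!)^{o(1)}$. H\"older's inequality gives the first claim.

For the second, apply Lemma~\ref{lem:indep} with $\varrho=r$. As $m_1r\ge n^{1+0.7/d}$, its exceptional event has probability $(n!)^{-\omega(1)}$ and can be discarded by H\"older's inequality. Fix $W_1$ outside this event, and fix $F$. Let $E$ be the span of $h(y_2),\dots,h(y_p)$, and let $\eta\ge cr^{3/2}$ be the distance from $\hat h(y_1)$ to $E$. The restriction of $W_2$ to $E$ determines $g(y_2),\dots,g(y_p)$. By \eqref{hermite}, the conditional expectation of $G(W_2\hat h(y_1))$ given this restriction has $L^2$ norm
\[
\|T_{\sqrt{1-\eta^2}}\,G\|_2\le\max_k\,(k/D)^se^{-k\eta^2/2}\,\|F\|_2\le\Big(\frac s{D\eta^2}\Big)^s\|F\|_2.
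\]
Here $D\eta^2\ge cn^{1+0.05/d}$, so the prefactor is $(n!)^{-\omega(1)}$. H\"older's inequality finishes the proof.
\end{proof}

Divide the particles into $q$ groups of size at least $\lfloor n/q\rfloor$. Take two independent Gaussian copies of each group. For $\omega\in\{0,1\}^q$, let $x^\omega$ be the configuration that uses copy $\omega_i$ of group $i$. The \emph{box norm} of a real function is given by $\|\psi\|_\square^{2^q}=\EE_x\prod_\omega\psi(x^\omega)$. Applying Cauchy--Schwarz $q$ times \cite{BNS,Gow} gives
\begin{equation}\label{cylinder}
|\langle u_1\cdots u_q,\psi\rangle|\le\|\psi\|_\square\quad\text{if $|u_i|\le1$ and $u_i$ does not depend on group $i$.}
\end{equation}
For $q=2$, $\|\psi\|_\square$ is the Schatten $4$-norm of $\psi$, viewed as an integral kernel between the two groups.

\begin{lemma}\label{lem:box}
$\EE\|\psi\|_\square^{2^q}\le(n!)^{-0.3/q+o(1)}$ and $\EE\|\psi\|_{L^4}^4\le(n!)^{o(1)}$.
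\end{lemma}

\begin{proof}
For $y_1,\dots,y_p\in\cG$,
\[
\Big|\EE\prod_j\psi(y_j)\Big|\le(n!)^{-p/2}\sum_{\pi_1,\dots,\pi_p}\Big|\EE\prod_jg(\pi_jy_j)\Big|.
\]
To each term attach the graph on $\{1,\dots,p\}$ in which $i\neq j$ are joined when $\pi_iy_i\sim\pi_jy_j$. By Lemma~\ref{lem:isolated}, the terms with an isolated vertex contribute $(n!)^{-\omega(1)}$ in total. Every other graph has at most $p/2$ components. Along a spanning forest there are $n!$ choices for each root and, by Lemma~\ref{lem:generic}(ii), $(n!)^{o(1)}$ choices for each other vertex. Hence
\[
\Big|\EE\prod_j\psi(y_j)\Big|\le(n!)^{-\omega(1)}+(n!)^{o(1)}\,1\{\pi y_i\sim y_j\text{ for some $\pi$ and some }i\ne j\}.
\]
Taking four equal points gives the second claim. Taking the $2^q$ points $x^\omega$ and applying Lemma~\ref{lem:generic}(iii) gives the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
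For any $\Phi$, expanding $\|\AS f-\Phi-\psi\|^2\ge0$ gives
\[
\|\AS f-\Phi\|^2\ge2\langle\AS f,\psi\rangle-\|\psi\|^2-2|\langle\Phi,\psi\rangle|.
\]
Since $0\in\mathcal C$, only $\Phi\in\mathcal C$ with $\|\Phi\|\le2\|\AS f\|$ are relevant. By \eqref{test}, it suffices to show that the supremum of $|\langle\Phi,\psi\rangle|$ over these $\Phi$ has negligible expectation. By Laplace expansion, a Slater determinant is a combination of at most $q^n$ products of Slater determinants on the $q$ groups, with coefficients of modulus at most $1$.

Let $\Phi\in\cS_R$ and take $q=2$. As a kernel, $\Phi$ has rank at most $2^nR$. H\"older's inequality for Schatten norms gives
\begin{equation}\label{rank}
|\langle\Phi,\psi\rangle|\le(2^nR)^{1/4}\,\|\Phi\|\,\|\psi\|_\square.
\end{equation}
By Lemma~\ref{lem:box}, $2^nR\,\EE\|\psi\|_\square^4\le(n!)^{1/7-0.15+o(1)}$, which is negligible. Cauchy--Schwarz completes this case.

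For $\mathcal J_q$, each factor of a $J_j$ misses at least one group. So $\Phi$ is a combination, with total coefficient at most $q^n(n!)^{\epsilon_q}$, of functions $u=u_1\cdots u_q$ such that $\|u\|\le1$ and $u_i$ does not depend on group $i$. The $u_i$ may be unbounded. For $\Lambda>0$ and a standard Cauchy variable $t$, put
\[
u_\Lambda=\Lambda\frac u{|u|}\,e^{-|\log(|u|/\Lambda)|}=\Lambda\,\EE_t\Big[\Lambda^{-it}\prod_{j=1}^q\frac{u_j}{|u_j|}|u_j|^{it}\Big],
\]
with $0/0=0$. By \eqref{cylinder}, $|\langle u_\Lambda,\psi\rangle|\le\Lambda\|\psi\|_\square$. Moreover $|u-u_\Lambda|\le|u|\,1_{|u|>\Lambda}$ and $P(|u|>\Lambda)\le\Lambda^{-2}$. Hence
\[
|\langle u,\psi\rangle|\le\Lambda\|\psi\|_\square+\Lambda^{-1/2}\|\psi\|_{L^4}.
\]
Take $\Lambda=(n!)^{3\epsilon_q}$. By Lemma~\ref{lem:box}, the right side has expectation at most $(n!)^{-1.5\epsilon_q+o(1)}$. This remains negligible after multiplication by $q^n(n!)^{\epsilon_q}$.
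\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Now let $D$ be a large constant. By Lemma~\ref{lem:gap}, discarding the $f_k$ with $k>D$ causes a mean squared error of $(L-1+O(D^{-1/2})+o(1))V_n$. It remains to approximate $\AS f_k$, for each fixed $k$, by $n^{O(1)}$ determinants with mean squared error $o(V_n)$.

By parity, $P(v)=|v|^kF_k(W_2\hat v)$ is a homogeneous polynomial of degree $k$ on $\RR^{m_1}$. Let $\tilde f(x)=N^{-1/2}|x|P(h(\hat x))$. The isotropic field $f_k-\tilde f$ has kernel $B_k\EE[\xi\xi'\cos^k\phi_1]$, where $\xi=|h_1|-|h_1|^k$ and $\xi'=|h'_1|-|h'_1|^k$. For $\phi=\Theta(K^{-1/2})$, Lemma~\ref{lem:prop} shows that this kernel satisfies
\[
\kappa(1)-\kappa(\cos\phi)=B_k\Big(\tfrac12\EE(\xi-\xi')^2+\EE\,\xi\xi'(1-\cos^k\phi_1)\Big)=O(\phi^2/m_1)=o(\phi^3).
\]
So $\EE\|\AS f_k-\AS\tilde f\|^2=o(V_n)$ by Lemma~\ref{lem:transfer}. Next let $p(x)=P(h(x/\sqrt N))$ and $t=|x|/\sqrt N$. Then $\AS p=t^{k-1}\AS\tilde f$. By independence of $|x|$ and $\hat x$,
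\[
\|\AS p-\AS\tilde f\|^2=\EE_x(t^k-t)^2\;\|\AS\tilde f\|^2=o(1)\|\AS\tilde f\|^2.
\]

It remains to approximate $\AS p$. The polynomial $P$ has at most $m_1^k$ coefficients. Each has second moment $O(1)$, because it is obtained from a $k$th finite difference at the origin and $\EE P(v)^2=B_k|v|^{2k}$. Let $M=n\|W_1\|_F$. Let $\tau_M$ be the $4M$-periodic function that equals $\tau$ on $[-2M,M]$ and $2M-z$ on $[M,2M]$. Its Fourier coefficients have absolute sum $O(M)$, and $|\tau_M(z)|\le|z|$.

Replace $\tau$ by $\tau_M$ in the first layer of $p$, and call the result $p_M$. Then $\AS p_M=\AS p$ for $|x|\le n$. The complement has probability at most $e^{-cn^2}$, so the triangle inequality over the $n!$ terms shows that $\EE\|\AS p_M-\AS p\|^2$ is negligible. Multiplying out the Fourier series gives
\[
\AS p_M=\sum_vc_v\,\AS e^{iv\cdot x},\qquad\EE\Big(\sum_v|c_v|\Big)^2\le n^{O(1)}.
\]
Each $\AS e^{iv\cdot x}$ is a Slater determinant, of norm at most $1$ by Hadamard's inequality. As in \cite{AL2}, we apply Maurey's argument: sampling $R$ terms with probabilities proportional to $|c_v|$ gives $\dist(\AS p_M,\cS_R)^2\le(\sum_v|c_v|)^2/R$. A sufficiently large polynomial $R$ completes the proof.
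\end{proof}

\section{Proof of Theorem \ref{thm:hard}}

Counting the linear extensions $e(P)$ of a poset $P$ on $\{1,\dots,k\}$ is \#P-complete \cite{BW}. We compute $e(P)$ with the assumed algorithm, using $n=4k$ particles. We may suppose that $k$ is large.

\emph{Signed counts.} For a poset $Q$ on $\{1,\dots,2k\}$ let $\si(Q)=\sum_\sigma(-1)^\sigma$, where the sum is over the $\sigma\in S_{2k}$ with $\sigma(a)<\sigma(b)$ whenever $a<_Qb$. Let $P^*$ be the poset with relations $2a-1<2b$ for $a\le_Pb$. We recall Stachowiak's proof \cite{Sta} that $\si(P^*)=e(P)$. Write a linear extension of $P^*$ as a list, and cut it into consecutive pairs. Swapping the first incomparable pair is a sign-reversing involution. In a list with no such pair, the pairs are $(2a-1,2b)$ with $a\le_Pb$. The map $a\mapsto b$ is a bijection, so it is the identity. These lists are even permutations, and they correspond to the linear extensions of $P$.

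\emph{The network.} Let $t_a$ be the first coordinate of $x_a$. The first hidden layer computes
\[
c_{ab}=\tau\big(n^3(t_a-t_b)\big)-\tau\big(n^3(t_a-t_b)-1\big),\qquad
E=\sum_{a<b}\tau\big(2-n^3|t_a-t_b|\big),
\]
using $\tau(2-|z|)=\tau(z+2)-2\tau(z)+\tau(z-2)$. For a parameter $1\le j\le2k$, put
\[
I=\sum_{a<b,\ b>2k}c_{ab},\qquad U_0=\sum_{a=2k+1}^{2k+j-1}c_{a,a+1},\qquad U_Q=\sum_{a<_Qb}c_{ab}.
\]
Let $\Gamma$ vanish on $(-\infty,-1]$, take the value $(-1)^v$ at $v=0,\dots,n^2$, interpolate linearly, and be constant beyond $n^2$. It is an integer combination of $O(n^2)$ ReLUs, which form the second hidden layer. Define
\[
f_Q=\Gamma\big(I-n^2(E+U_0+U_Q)\big),\qquad H=\Gamma\big(I-n^2(E+U_0)\big).
\]
If some gap $|t_a-t_b|$ is less than $n^{-3}$, then $E\ge1$ and $f_Q=H=0$. Otherwise $c_{ab}=1\{t_a>t_b\}$. In both cases
\[
f_Q=H\cdot1\{t_a<t_b\text{ whenever }a<_Qb\}.
\]
The function $H$ is symmetric in the first $2k$ particles. Summing first over their permutations gives the exact identity
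\[
\AS f_Q=\si(Q)\,\Psi,\qquad\Psi(x)=\frac1{\sqrt{n!}}\sum_{\pi:\ t_{\pi(1)}<\dots<t_{\pi(2k)}}(-1)^\pi H(\pi x).
\]
Nonzero terms also have $t_{\pi(2k+1)}<\dots<t_{\pi(2k+j)}$. Hence $|\Psi|\le M_j:=\sqrt{n!}/((2k)!\,j!)$.

Let $\chi(x)=\prod_{a<b}\operatorname{sign}(t_b-t_a)$. With probability $1-O(1/n)$ we have $E=0$. In that case, for each $\pi$ satisfying the two order conditions, $I(\pi x)$ counts all inversions of $\pi x$. So $H(\pi x)=\chi(\pi x)=(-1)^\pi\chi(x)$. We conclude that
\begin{equation}\label{Psi}
\|\Psi-M_j\chi\|=O(n^{-1/2})M_j.
\end{equation}

\emph{Bisection.} Suppose we know that $e(P)\in[A,A+\Delta]\subset[0,k!]$, with integers $A$ and $\Delta\ge1$. We have $M_1\ge1$ and $M_{2k}\le16^k/(2k)!\le1/k!$, and consecutive $M_j$ differ by a factor at most $n$. So we can choose $j$ with $1\le\Delta M_j\le n$.

Write $T=A+\lfloor\Delta/2\rfloor$ as $\sum_{i=1}^kT_i\,i!$ with $0\le T_i\le i$. Let $P_i$ be an antichain of size $i$ placed below a chain of size $k-i$, so that $e(P_i)=i!$. Then
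\[
f=2f_{P^*}-2\sum_iT_if_{P_i^*}-f_{P_1^*}\qquad\text{satisfies}\qquad\AS f=2\theta\,\Psi,\quad\theta=e(P)-T-\tfrac12.
\]
Suppose that $|\theta|\ge\Delta/8$. Then $f$ is tame. By \eqref{Psi}, $\langle\chi,\AS f\rangle=(1-o(1))\operatorname{sign}(\theta)\|\AS f\|$. The assumption on the algorithm implies that the mean of $\chi(x)\operatorname{Re}S_f(x)$ has the sign of $\theta$ and size at least $\frac\delta3\|\AS f\|$. Its second moment is at most $4\|\AS f\|^2$. So $n^3$ samples reveal the sign of $\theta$, except with probability $O(n^{-3})$. The required digits of $x$ can be sampled with exponentially small error in total variation.

If $|\theta|<\Delta/8$, the reported sign may be arbitrary. In either case a positive answer shows that $\theta>-\Delta/8$, and a negative answer shows that $\theta<\Delta/8$. This confines $e(P)$ to an integer interval of length at most $7\Delta/8$. After $O(k\log k)$ rounds we have found $e(P)$ with probability $1-o(1)$.\qed

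\section{Conclusion}

For one hidden ReLU layer, a mild sign problem and an efficient determinant expansion come together. Depth separates them. The mean squared norm of the antisymmetrized network grows in proportion to the number of hidden layers, while the part accessible to determinants stays fixed. Several questions remain. Theorem~\ref{thm:main} does not cover backflow determinants. Theorem~\ref{thm:hard} is a worst-case statement, and we do not know whether approximate evaluation is computationally hard for random weights. We have not treated other activation functions or the effect of training, and we have not optimized the exponent $1/7$.

\appendix

\section{Generic configurations}\label{app:generic}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
(i) The norm condition fails with probability at most $e^{-cn}$. Given $x_i$, the number of other particles within $2n^{-1/d}$ of it is binomial with mean $O(1)$. It exceeds $\log^2n-1$ with negligible probability. Take a union bound over $i$.

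(ii) If $\pi x\sim y$, then $|\pi x-z|\le2r|x|$ for one of the two vectors $z=\pm|x|\hat y$. So $|x_{\pi(i)}-z_i|\le n^{-1/d}$ for all but $8r^2Nn^{2/d}=o(n)$ indices $i$. Choose the sign, the exceptional indices, their images, and the remaining images. This gives at most $2\cdot2^n\,n^{o(n)}(\log^2n)^n=(n!)^{o(1)}$ permutations.

(iii) On this event the projection of $x'$ onto the line through $\pi x$ is within $r|x'|$ of $x'$, and $|x'|\le2|x|$. Rounding the coefficient gives $|x'-\lambda\,\pi x|\le Cr\sqrt n$ for some $\lambda\in r\mathbb Z\cap[-2,2]$. So all but $O(n/\log^2n)$ particles of $x'$ lie within $r\log n$ of a particle of $\lambda x$. Given $x$ and $\lambda$, each of the $\lfloor n/q\rfloor$ independent particles does so with probability at most $Cn(r\log n)^d=n^{-0.3+o(1)}$. A union bound over $\lambda$ and the exceptional set gives
\[
Cr^{-1}\,2^n\,n^{-(0.3-o(1))(n/q-o(n))}=(n!)^{-0.3/q+o(1)}.\qedhere
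\]
\end{proof}

\section{Linear independence of ReLU features}\label{app:indep}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
We may take the $y_j$ to be unit vectors. Let $\epsilon=\varrho/(2p)$. For $b\in\RR^{p-1}$ put
\[
\xi_b(w)=\tau(w\cdot y_1)-\sum_{j\ge2}b_j\,\tau(w\cdot y_j),\qquad A_b=\{w:|\xi_b(w)|\ge\epsilon/8\}.
\]
Write a standard Gaussian vector as $w=w^\perp+ty_1$ with $w^\perp\perp y_1$. For $j\ge2$ the variable $w^\perp\cdot y_j$ has standard deviation at least $\varrho$. So with probability at least $1/2$ all these variables exceed $\epsilon$ in modulus. In that case $\xi_b$ is $\tau(t)$ plus an affine function of $t$ on $[-\epsilon,\epsilon]$. On one half of this interval its slope has modulus at least $1/2$. Hence $|\xi_b|\ge\epsilon/8$ on a set of length at least $\epsilon/2$, and $P(A_b)\ge\epsilon/12$ for every $b$.

Let $P_m$ be the empirical measure of the rows of $W$. The relative Vapnik--Chervonenkis inequality \cite{AST} states that
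\[
P\Big(\sup_b\frac{P(A_b)-P_m(A_b)}{\sqrt{P(A_b)}}>t\Big)\le4\,S(2m)\,e^{-mt^2/4},
\]
where $S(2m)$ is the largest number of subsets that the $A_b$ cut from $2m$ points. Such a subset is determined by the position of $b$ relative to $4m$ hyperplanes in $\RR^{p-1}$, so $S(2m)\le(Cm)^p$. Take $t=\frac12\sqrt{\epsilon/12}$. Outside an event of the stated probability, $P_m(A_b)\ge\epsilon/24$ for all $b$. Then
\[
\Big|h(y_1)-\sum_{j\ge2}b_jh(y_j)\Big|^2\ge2\Big(\frac\epsilon8\Big)^2\frac\epsilon{24}\qquad\text{for all }b.
\]
Finally, $|h(y_1)|\le2$ except with probability $e^{-cm}$.
\end{proof}

\section{The lower bound for typical weights}\label{app:typical}

\begin{proof}[Proof of Proposition~\ref{prop:typical}]
Now write $h=h_{L-1}$. Call one of at most four points \emph{isolated} if the sine of its angle with each of the others is at least $n^{-4}$. Apply Lemma~\ref{lem:indep} to layers $1,\dots,L-1$ in turn, dropping any vectors that become zero. This gives $C'$ such that, for large $C$ and an isolated point $y_1$, the vector $\hat h(y_1)$ has distance at least $n^{-C'}$ from the span of the other $h(y_j)$, except with probability $(n!)^{-\omega(1)}$. Let $T=n^{C'+1}$, and take $C$ so large that $m_L\ge nT^4$. For each row $u$ of $W_L$ put
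\[
g_u(x)=\cos\big(Tu\cdot\hat h(x)\big),\qquad v_u(x)=N^{-1/2}\tau\big(u\cdot h(x)\big),
\]
with $g_u=0$ where $h=0$. Then $f=\sqrt{2/m_L}\sum_ua_uv_u$.

Consider a product of at most four values of $g_u$ and $v_u$ at points of $\cG$. Its expectation is $O(1)$. If some $g_u$ is evaluated at an isolated point, the expectation is $(n!)^{-\omega(1)}$, because conditioning as in Lemma~\ref{lem:isolated} produces a factor at most $e^{-n^2/2}$.

Let $\cG_*$ consist of the $x\in\cG$ with $|x_i\pm x_j|\ge n^{-5/2}$ for all $i\ne j$. It has probability $1-o(1)$, and on it $\sin\angle(x,\sigma x)\ge n^{-4}$ for all $\sigma\ne1$. Let $\psi_u=1_{\cG_*}\AS g_u$. Then $\EE\|\psi_u\|^2\le1+o(1)$, and the proof of Lemma~\ref{lem:box} applies to $\psi_u$ with $q=2$. Write
\[
\langle\psi_u,\AS v_u\rangle=Z_u+O_u,\qquad Z_u=\EE_x1_{\cG_*}g_uv_u,\qquad O_u=\EE_x1_{\cG_*}g_u(x)\sum_{\sigma\ne1}(-1)^\sigma v_u(\sigma x).
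\]
We claim that $\EE O_u^2$ is negligible. It is a sum over $\sigma,\sigma'\ne1$ of terms involving the points $x,\sigma x,x',\sigma'x'$, with $x,x'$ independent. Only configurations in which neither $x$ nor $x'$ is isolated matter. One possibility is $\sin\angle(x,x')<n^{-4}$. This has probability $O(n^{-4(N-1)})$, against $(n!)^2$ terms. Otherwise $\sigma'x'\sim x$ and $\sigma x\sim x'$. By Lemma~\ref{lem:generic} this has probability at most $(n!)^{-0.3+o(1)}$ and leaves $(n!)^{o(1)}$ terms. The claim follows.

Condition on $h$. The $Z_u$ are then independent. Let $X=\EE_x1_{\cG_*}|h(x)|/\sqrt N$, which tends to $1$ in probability. Each $Z_u$ has second moment at most $X^2$ and mean
\[
\frac X{\sqrt{2\pi}}\int_0^\infty z\cos(Tz)\,e^{-z^2/2}\,dz=-\frac{(1+o(1))X}{\sqrt{2\pi}\,T^2}.
\]
By Chebyshev's inequality for their average, with probability $1-o(1)$ some row has $|Z_u|\ge cT^{-2}$. By Markov's inequality and a union bound over the rows, we may also assume that $\|\psi_u\|\le m_L$ and that $O_u$ and $(2^nR)^{1/4}\|\psi_u\|_\square$ are negligible for every row. Choose such a row $u$ as a function of the hidden layers.

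Given the hidden layers, $\langle\psi_u,\AS f\rangle$ is a centered Gaussian in $a$, with standard deviation at least $cT^{-2}m_L^{-1/2}$. So with probability $1-o(1)$ its modulus is at least $n^{-1}T^{-2}m_L^{-1/2}$, and also $\|\AS f\|\le1$ by Theorem~\ref{thm:norm}. For $\Phi\in\cS_R$ with $\|\Phi\|\le2\|\AS f\|$, inequality \eqref{rank} now gives
\[
\|\AS f-\Phi\|\ge\frac{|\langle\psi_u,\AS f\rangle|-n^{-\omega(1)}}{m_L}\ge n^{-O(1)}.\qedhere
\]
\end{proof}

\end{document}
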